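# Exact Quasi-Periodic Solution of the Batch Minority Game with Real-Valued Strategies in the Ergodic Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic batch minority game with $N$ agents, two strategies per agent and $p=\alpha N$ values of the external information. For strategies with a continuous distribution we prove that, almost surely on the event that the market is predictable, every trajectory is exactly quasi-periodic after finitely many steps. For Gaussian strategies this event has probability tending to one for every $\alpha>\alpha_c$. There are finitely many stationary states, and each is a rigid irrational rotation of a finite union of tori, with one dimension per fickle agent. Correlations have pure point spectrum, and the mean response to a small perturbation vanishes identically after a finite time. The same holds in the unpredictable phase if the initial bias exceeds a strategy-dependent threshold. These results hold at each finite $N$. For both binary and Gaussian strategies we then show that the volatility at large $\alpha$ is $\sigma^2=1+O(\alpha^{-11/10}\log^2\alpha)$, in either order of the limits $N\to\infty$ and $t\to\infty$. The standard approximation, which gives $1-1/\alpha$, therefore fails at first order.

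## I. Introduction

In the minority game [1], $N$ agents repeatedly decide whether to buy or to sell, and those on the smaller side win. Each agent uses whichever of her strategies has the better record. The collective behaviour depends on the ratio $\alpha=p/N$, where $p$ is the number of possible values of the public information. Replica theory [2] locates a transition at $\alpha_c\approx0.3374$. Above it the market is predictable, and the agents divide into frozen ones, who settle on one strategy, and fickle ones, who never stop switching.

Heimel and Coolen [3] derived the dynamical mean field theory of the batch version of the game. Assuming that a stationary state is reached and that its integrated response $k$ is finite, they calculated the persistent order parameters for $\alpha>\alpha_c$, among them the frozen fraction $\phi$. The motion of the fickle agents remained undetermined. The volatility depends on this motion, and for it they proposed the approximation

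$$\sigma^2\approx\frac{1+\phi}{2(1+k)^2}+\frac{1-\phi}{2}=1-\frac1\alpha+O(\alpha^{-2}).\tag{1}$$

This became the standard formula [4]. Galla and Sherrington [5] found it unreliable for anti-correlated strategies, but numerically accurate for the usual uncorrelated ones.

In this paper we determine how the fickle agents move. We take real-valued strategies, such as the Gaussian ones used in [6]. Whenever the market is predictable, the fickle agents end up rotating rigidly on a finite union of tori, however strong their interactions are (Theorem 1). It follows that all time averages of the decisions exist, that there are finitely many stationary states, and that anomalous response is absent, all at finite $N$. Sufficiently strongly biased states of the unpredictable phase have the same structure (Theorem 2). We then use the rotation to calculate the correlation function and the volatility for large $\alpha$, uniformly in time and also for the original binary strategies (Theorem 3). Correlations between agents cancel the entire $1/\alpha$ gain predicted by (1).

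The fickle agents follow a piecewise translation, and we build on the theory of such maps. Torus factors and invariant sets that tile space with finite multiplicity are known in sigma-delta quantization [7] and error diffusion [8]. Volk [9] proved that a piecewise translation of $\mathbb R^d$ with $d+1$ rationally independent translation vectors reaches such a multiple tile in finite time. Our Lemma 3 is the analogue of his result. A tile of multiplicity one is automatically a rotation, but multiplicity one is known only in special cases, and the general case is left open in [9]. The new step here, Lemmas 4 and 5, shows that our map is a union of rotations whatever the multiplicity. In one dimension, rotations also describe stable interval translation maps [10]. The boundedness argument below is the one used for herding [11], and the sawtooth variables of Section VII are standard for sigma-delta modulators [12].

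## II. Model Definitions

Agent $i$ holds two strategies $R_{i1},R_{i2}\in\mathbb R^p$. We call the strategies *binary* if their entries are independent uniform signs, *Gaussian* if the entries are independent standard normal variables, and *continuous* if the $2Np$ entries have a joint density. Put $\xi_i=(R_{i1}-R_{i2})/2$ and $\Omega=N^{-1/2}\sum_i(R_{i1}+R_{i2})/2$. Let $X$ be the $p\times N$ matrix with columns $X_i=\sqrt{2/N}\,\xi_i$, and let

$$b=\sqrt2\,\Omega,\qquad J=X^TX,\qquad h=X^Tb .$$

The batch game of [3] is

$$q(t+1)=q(t)-h-Js(t),\qquad s_i(t)=\operatorname{sgn}q_i(t),\tag{2}$$

with $\operatorname{sgn}0=1$. The total bids for the $p$ values of the information form the vector $A_t=(b+Xs(t))/\sqrt2$, and the volatility is $\sigma_t^2=|A_t|^2/p$. Following [2], the predictability is

$$H=\min_{m\in[-1,1]^N}\frac{|b+Xm|^2}{2p}.\tag{3}$$

For Gaussian strategies, standard convex geometry identifies $H>0$ with $\alpha>\alpha_c$. Indeed, $H=0$ exactly when the kernel of the Gaussian matrix $[X,\,b/\sqrt N]$ meets the cone $\mathcal C=\{(m,r):|m_i|\le r/\sqrt N\}$ nontrivially. By [13, Theorem I], the probability of this drops from one to zero as $p$ crosses a window of width $O(\sqrt N)$ around $N+1-\mathbb E\operatorname{dist}(g,\mathcal C)^2$, where $g$ is a standard normal vector. The law of large numbers gives

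$$N^{-1}\,\mathbb E\operatorname{dist}(g,\mathcal C)^2\to\min_{y\ge0}\big[y^2+\mathbb E(|g_1|-y)_+^2\big]=1-\operatorname{erf}x .$$

Here $y=\sqrt2x$ is the minimizer, and it satisfies $\operatorname{erf}x=2-e^{-x^2}/(x\sqrt\pi)$. These are the equations for $\alpha_c=\operatorname{erf}x$ in [3]. Thus $\mathbb P(H>0)$ tends to one for $\alpha>\alpha_c$, and to zero for $\alpha<\alpha_c$.

## III. Frozen and Fickle Agents

For a set $F$ of agents, $X_F$ denotes the corresponding columns of $X$, and $J_F=X_F^TX_F$.

**Lemma 1.** *For continuous strategies the following holds almost surely. Any $p$ or fewer columns of $X$ are linearly independent. For any $F$ with $|F|\le p$ and any signs $m_j=\pm1$, $j\notin F$, let $m_F$ solve $(h+Jm)_i=0$, $i\in F$. Then:*

*(a) the numbers $1$ and $m_i$, $i\in F$, are rationally independent;*

*(b) for each $i\in F$, the numbers $(J_Fm_F)_i$ and $J_{ij}$, $j\in F$, are rationally independent;*

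*(c) if $|F|<p$, then $(h+Jm)_j\ne0$ for all $j\notin F$.*

**Proof.** The pair $(X,b)$ has a density, and there are countably many relations to exclude. A linear dependence of columns, or a rational relation among the $J_{ij}$ with $i$ fixed, is a nontrivial polynomial equation for $X$. For fixed $X$, the vector

$$m_F=-J_F^{-1}X_F^T\Big(b+\sum_{j\notin F}m_jX_j\Big)$$

is a surjective affine function of $b$. Every remaining relation in (a) or (b) therefore confines $b$ to a hyperplane. So does a failure of (c), because $(h+Jm)_j=(PX_j)\cdot b+\text{const}$, where $P$ projects orthogonally to the columns of $X_F$ and $PX_j\neq0$. ∎

**Lemma 2.** *Assume the conclusions of Lemma 1 and $H>0$. Let $m$ minimize (3), let $F=\{i:|m_i|<1\}$, and let $n=|F|$. Then $n<p$. For every $q(0)$ there is a time after which $s_j(t)=m_j$ for all $j\notin F$, and $x=q_F$ evolves by*

$$Tx=x+J_F(m_F-\operatorname{sgn}x).\tag{4}$$

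**Proof.** Put $\gamma=h+Jm$. Optimality gives $\gamma_i=0$ on $F$, and $(m-s)\cdot\gamma\le0$ for all $s\in[-1,1]^N$. The columns of $X_F$ are thus orthogonal to $b+Xm\ne0$, so $n<p$. By (c), $\gamma_jm_j<0$ for $j\notin F$.

Let $u(t)=\sum_{t'<t}(m-s(t'))$, so that $q(t)=q(0)-t\gamma+Ju(t)$. In one step $\frac12u\cdot Ju$ increases by

$$(m-s(t))\cdot\big(q(t)-q(0)+t\gamma\big)+O(1).$$

This is bounded above, since $(m-s(t))\cdot q(t)\le0$. Hence $Ju(t)=O(\sqrt t)$ and $q(t)/t\to-\gamma$. The agents outside $F$ therefore freeze at $m_j$, and (2) reduces to (4). ∎

## IV. The Attractor

In this section and the next we write $J$ and $m$ for $J_F$ and $m_F$, and leave aside the trivial case $n=0$. We use only that $J$ is positive definite, that $|m_i|<1$, and properties (a) and (b).

The $2^n$ translations in (4) agree modulo the lattice $\Lambda=2J\mathbb Z^n$. If $\pi$ is the projection onto the torus $\mathbb R^n/\Lambda$, then

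$$\pi T=\mathcal R\pi,\qquad \mathcal R\varphi=\varphi+J(m-\mathbf 1).$$

By (a) and Kronecker's theorem, every orbit of $\mathcal R$ is dense. In particular, finitely many forward images of any nonempty open set cover the torus.

A *polybox* is a finite union of bounded half-open boxes $\prod_i[a_i,a_i')$. Finite unions, intersections, differences and images under $T$ of polyboxes are polyboxes.

**Lemma 3.** *There is a polybox $K$ which every orbit enters and which $T$ maps bijectively onto itself. Every fibre of $\pi$ contains the same number $l\ge1$ of points of $K$.*

**Proof.** The function $V(x)=\frac12x\cdot J^{-1}x$ satisfies

$$V(Tx)-V(x)=-\sum_i(|x_i|-m_ix_i)+\tfrac12(s-m)\cdot J(s-m),\tag{5}$$

where $s=\operatorname{sgn}x$. The right side is bounded above, and is at most $-1$ outside a bounded set. A sufficiently large sublevel set of $V$ is thus forward invariant, and absorbs each bounded set in bounded time. Let $B_0$ be a half-open box containing it. Then $B=\bigcup_{t\ge0}T^tB_0$ is a finite union, hence a polybox. It satisfies $TB\subset B$, and every orbit enters it.

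Let $f_t(\varphi)$ count the points of $T^tB$ over $\varphi$. The map $T$ sends these points onto the points of $T^{t+1}B$ over $\mathcal R\varphi$, so $f_{t+1}(\mathcal R\varphi)\le f_t(\varphi)$. Let $l$ be the minimum of $f_t(\varphi)$ over all $t$ and $\varphi$, attained at $t=t_1$. Because the boxes are half-open, $f_{t_1}=l$ on a set with nonempty interior.

Finitely many forward images of that set cover the torus, and $f_t$ is non-increasing in $t$. Hence $f_t\equiv l$ for all $t$ from some $t_2$ onwards. The set $K=T^{t_2}B$ has the stated properties. ∎

From now on $T^{-1}$ is the inverse on $K$. We must understand what happens when two neighbouring trajectories are separated by a single decision.

Fix a coordinate $i$, with unit vector $\mathbf e_i$. A statement about $x^-$ will mean that it holds for $x-\varepsilon\mathbf e_i$, for all sufficiently small $\varepsilon>0$. By the half-open convention, $x+\varepsilon\mathbf e_i$ behaves as $x$ does. We have $T(x^-)=(Tx)^-$ unless $x_i=0$. Call $x$ an *$i$-edge point* if exactly one of $x$ and $x^-$ is in $K$. The $i$-th coordinates of the $i$-edge points form a finite set.

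Say that a real number has *age* $t$ if it equals $t(Jm)_i+(Jz)_i$ with $t\in\mathbb Z$ and $z\in\mathbb Z^n$. By (b), the number determines both $t$ and $z$. All other numbers are *ageless*. Zero has age $0$, and each step of $T$ raises the age of $x_i$ by one, if it has an age. Also by (b), the coordinate $x_i$ never takes the same value twice along an orbit.

**Lemma 4.** *If $y$ is an $i$-edge point, then $y_i$ has age at least $1$.*

**Proof.** Suppose that $y_i$ is ageless or has age at most $0$. Follow backwards in $K$ whichever of $y$ and $y^-$ lies in $K$. The $i$-th coordinates of its predecessors are ageless or of negative age, so none is zero. They are all distinct, so we eventually reach a point $x$ that is not an $i$-edge point. Then both $x$ and $x^-$ lie in $K$. Going forwards they are never separated, so both $y$ and $y^-$ lie in $K$. This is a contradiction. ∎

**Lemma 5.** *Let $x,x^-\in K$ and $y=T^tx$, with $t\ge0$. If $y^-\in K$, then $T^t(x^-)=y^-$.*

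**Proof.** The claim is immediate if the $i$-th coordinate of the orbit of $x$ is nonzero at times $0,\dots,t-1$. Otherwise we start from the time at which it vanishes, and so assume $x_i=0$.

Let $w^-\in K$ be the $t$-th predecessor of $y^-$. Then $w-x\in\Lambda$, so $w_i$ has age $0$. By Lemma 4, also $w\in K$. Suppose $w\ne x$. Then $w_i\ne0$ by (b), and all later $i$-th coordinates on the orbit of $w$ have positive age. So $w$ and $w^-$ are never separated, and $T^tw=y=T^tx$. This contradicts injectivity on $K$. Hence $w=x$. ∎

In other words, the effect of a single marginal decision inside $K$ is undone after finitely many steps, however many agents it has disturbed in the meantime.

## V. The Stationary State for $\alpha>\alpha_c$

**Theorem 1.** *Let $N$ and $p$ be arbitrary and the strategies continuous. Almost surely on the event $H>0$, the set $K$ splits into finitely many invariant polyboxes $K_a$ with the following properties.*

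*(i) For every $q(0)\in\mathbb R^N$, after finitely many steps the agents outside $F$ are frozen and $q_F(t)$ stays in one $K_a$.*

*(ii) Each $K_a$ can be identified with a compact group $(\mathbb R/\mathbb Z)^n\times\mathbb Z_{r_a}$ so that $T$ is the addition of a fixed element whose multiples are dense. Haar measure corresponds to the uniform distribution $\langle\cdot\rangle_a$ on $K_a$.*

*(iii) Along every trajectory entering $K_a$, any function of the decisions at finitely many consecutive times has a time average, equal to its average over $K_a$. In particular*

$$\sigma^2=H+\frac1p\sum_{i\in F}\big\langle|q_i|-m_iq_i\big\rangle_a .\tag{6}$$

*Each correlation function $\langle s_i(0)s_j(\tau)\rangle_a$ is an absolutely convergent sum of harmonics $e^{\mathrm i\omega\tau}$, with $\omega/\pi$ in the rational span of $1$ and the $m_i$.*

*(iv) There are $D<\infty$ and $\eta>0$ with the following property. Start from the uniform distribution on $K_a$ and add $\theta$ to one valuation $q_j(0)$, where $j\in F$ and $|\theta|<\eta$. Then $q_F(t)$ is again exactly uniform on $K_a$ for all $t\ge D$, and*

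$$\sum_{t=0}^{D-1}\big(\langle s_i(t)\rangle-m_i\big)=\theta\,(J_F^{-1})_{ij},\qquad i\in F.\tag{7}$$

**Proof.** *Gluing.* Choose an open box $U$ on which $\pi$ is injective and which avoids $\partial K+\Lambda$. The part of $K$ over $\pi U$ then consists of $l$ disjoint open boxes $U+\lambda_1,\dots,U+\lambda_l$. For $t\in\mathbb Z$ define the charts

$$U_{t,k}=T^t(U+\lambda_k).$$

The projection maps each chart bijectively onto the open set $\mathcal R^t\pi U$. For fixed $t$ the charts partition the part of $K$ over that set.

We claim that the intersection of any two charts projects onto an open set. After applying a power of $T$, it suffices to treat $U_{t,k}\cap U_{0,k'}$ with $t\ge0$. Let $x\in U+\lambda_k$ with $T^tx\in U+\lambda_{k'}$. Take an open box $Q$ with $x\in Q\subset U+\lambda_k$ and $\mathcal R^t\pi Q\subset\pi U$.

For every $x'\in Q$, both $x'$ and $T^tx'$ are interior points of $K$. Hence $T^tx'-x'$ is locally constant along each coordinate line in $Q$: to the left by Lemma 5, and to the right by the half-open convention. It is therefore constant on $Q$. The connected set $T^tQ$ then lies in $U+\lambda_{k'}$, which proves the claim.

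Declare a subset of $K$ open if its intersection with every chart has an open projection. By the claim, $\pi$ is now an $l$-sheeted covering of the torus by $K$, and $T$ is a homeomorphism of $K$.

*The group.* Translations of the torus lift to an action $\Phi_v$ of $v\in\mathbb R^n$ on $K$. Its orbits are the connected components. By uniqueness of lifts, it commutes with $T$. Thus $\mathbb R^n\times\mathbb Z$ acts on $K$ with finitely many orbits $K_a$, all compact. Part (i) follows from Lemmas 2 and 3.

Each $K_a$ is a quotient of $\mathbb R^n\times\mathbb Z$ by a discrete subgroup. It is therefore a group of the stated form, on which $T$ adds a fixed element. The closed subgroup generated by that element projects onto the whole torus, so it has dimension $n$ and contains the identity component. It also meets every component, so it is all of $K_a$.

Take a half-open box $U'\subset U$. Finitely many sets $\mathcal R^t\pi U'$ with $t\ge0$ cover the torus, and each chart lies in a single $K_a$. Hence $K_a$ is a finite union of sets $T^t(U'+\lambda_k)$, and is a polybox. On the interiors of the boxes making up these sets, the new topology is the Euclidean one. Haar measure is the lift of the uniform measure of the torus, and so is uniform on $K_a$. This proves (ii).

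*Averages.* A finite sequence of decisions corresponds to a polybox. By the preceding paragraph, its indicator is continuous on the group outside a closed null set. Every orbit of a dense translation of a compact abelian group is equidistributed, so the time averages are as stated. Averaging (5), and using $X_F^T(b+Xm)=0$ for the minimizer of (3), gives (6).

Parseval's identity on the group gives the expansion of the correlation functions. A fixed power of any character of $K_a$ is a character of $\mathbb R^n/\Lambda$, whose eigenvalue is $e^{\mathrm i\pi z\cdot(m-\mathbf 1)}$ with $z\in\mathbb Z^n$. This identifies the frequencies and proves (iii).

*Response.* We first note that

$$[x,x+\theta\mathbf e_j]\subset K\quad\Longrightarrow\quad x+\theta\mathbf e_j=\Phi_{\theta\mathbf e_j}x.\tag{8}$$

Indeed, for $y$ on this segment choose $t\geq0$ with $\mathcal R^t\pi y\in\pi U$. By Lemma 5, $T^t$ translates a neighbourhood of $y$ in the segment rigidly into a box $U+\lambda_k$. The segment is therefore a continuous path in the new topology, which gives (8).

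Let $D$ bound the ages of all edge coordinates. We claim that, for some $\eta>0$,

$$T^D(x+\theta\mathbf e_j)=\Phi_{\theta\mathbf e_j}T^Dx\qquad\text{for all }x\in K,\ |\theta|<\eta.\tag{9}$$

If the segment lies in $K$, this follows from (8). Otherwise it contains a $j$-edge point $y$. The numbers $(T^ty)_j$, $0\le t\le D$, belong to a finite set independent of $y$. By Lemma 4 none of them is zero, and for $t=D$ their age exceeds that of every edge coordinate. So for small $\eta$ the map $T^D$ translates the segment rigidly, and the image has no $j$-edge point. The image contains $T^Dx\in K$, so it lies in $K$, and (8) gives (9).

Both $T$ and $\Phi$ preserve Haar measure, so the perturbed ensemble is uniform from time $D$ onwards. In particular its mean at time $D$ is $\langle x\rangle_a$. Summing (4) now gives $\theta\mathbf e_j=J\sum_{t<D}(\langle s(t)\rangle-m)$, which is (7). ∎

For $n=1$ the attractor is the interval $[J(m-1),J(m+1))$ with its ends glued together. The theorem says that the analogous gluing works for any number of interacting agents.

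By (7), all stationary states have the same finite integrated response $k=N^{-1}\operatorname{Tr}J_F^{-1}$. For comparison, a typical Wishart matrix of this shape has $N^{-1}\operatorname{Tr}J_F^{-1}\approx n/(p-n)=(1-\phi)/(\alpha-1+\phi)$, which is the expression found in [3].

## VI. Strongly Biased States for $\alpha<\alpha_c$

**Theorem 2.** *Let the strategies be continuous. Almost surely on the event $H=0$ there is a threshold, depending on the strategies, such that the following holds if all $q_i(0)$ equal a number $q_0$ above it. After finitely many steps $N-p$ agents are frozen. The other $p$ agents move in one of finitely many sets $K_a$ with properties (ii)–(iv) of Theorem 1.*

**Proof.** Almost surely on $H=0$, the vector $-b$ is interior to $X[-1,1]^N$. The convex function $\sum_i|1-X_i\cdot y|-b\cdot y$ is then coercive. It attains its minimum at a vertex $y^*$ of the arrangement of hyperplanes $X_i\cdot y=1$.

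Put $q^*=\mathbf 1-X^Ty^*$. Almost surely $F=\{i:q_i^*=0\}$ has exactly $p$ elements. Optimality gives $m\in[-1,1]^N$ with $b+Xm=0$ and $m_j=\operatorname{sgn}q_j^*$ for $j\notin F$. Lemma 1 applies to this $m$, and in particular $|m_i|<1$ on $F$.

Write $q(t)=q_0q^*-X^Ty(t)$, where $y(0)=-q_0y^*$ and $y(t+1)=y(t)+X(s(t)-m)$. Then

$$y\cdot X(s-m)=(q_0q^*-q)\cdot(s-m)\le-\sum_{i\in F}(|q_i|-m_iq_i)\le-c|y| .$$

Hence $|y(t+1)|^2\le|y(t)|^2-2c|y(t)|+C$, with $c,C>0$ independent of $q_0$. So $y(t)$ eventually stays in a ball whose radius is independent of $q_0$. For large $q_0$ the agents outside $F$ are then frozen at $m_j$, and those in $F$ follow (4). The arguments of Sections IV and V apply. ∎

## VII. The Limit $\alpha\to\infty$

We now take binary or Gaussian strategies. For vectors in $\mathbb R^N$ put $(f,f')=N^{-1}\sum_if_if_i'$ and $\|f\|^2=(f,f)$. A bar denotes the average over $0\le t<t_{\max}$. The letters $C,c$ denote positive absolute constants.

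**Theorem 3.** *For every sufficiently large $\alpha$ there is $t_0(\alpha)$ such that the following holds with probability tending to one as $N\to\infty$. For all $q(0)\in\mathbb R^N$ and all $t_{\max}\ge t_0(\alpha)(1+\|q(0)\|)$,*

$$\big|\overline{\sigma_t^2}-1\big|\le C\alpha^{-11/10}\log^2\alpha,\tag{10}$$

*and, uniformly for $0\le\tau\le\alpha$,*

$$\overline{(s(t),s(t+\tau))}=(-1)^\tau\frac8{\pi^2}\sum_{j=1,3,5,\dots}\frac{e^{-\pi^2j^2\tau^2/2\alpha}}{j^2}+O(\alpha^{-1/2}\log\alpha).\tag{11}$$

The time $t_0$ does not depend on $N$. The theorem thus covers the stationary states of Theorem 1, as well as the order of limits used in [3].

**Proof.** *Preliminaries.* Put

$$\epsilon=\alpha^{-1/2},\qquad\ell=\log\alpha,\qquad\Theta=\lceil e^{\sqrt\alpha}\rceil,$$

and let $G=\epsilon X$, $W=G^TG$ and $E=W-1$. We use the restricted isometry property of sub-Gaussian matrices [14, Theorem 9.2]. For each fixed $\beta\in(0,1]$ it gives, with probability tending to one,

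$$|(f,Ef')|\le C\epsilon\sqrt{\beta\log(e/\beta)}\,\|f\|\,\|f'\|\tag{12}$$

for all $f,f'$ with at most $\beta N$ nonzero entries. In particular $\|E\|_{\rm op}\le C\epsilon$.

Let $\nu=-J^{-1}h=-\epsilon W^{-1}G^Tb$ and $\tilde s=s-\nu$. Given $G$, the entries of $b$ are independent. They are either standard normal, or normalized sums of $(\frac12+o(1))N$ independent signs. In the second case they can be coupled to standard normals with mean square error $o(1)$. So, up to an error of norm $o(1)$, $\nu$ is conditionally Gaussian with covariance $\epsilon^2W^{-1}$.

By Gaussian concentration, the empirical law of the $\nu_i$ is within $o(1)$ of a mixture $\mathcal M$ of centred normal laws with variances $\epsilon^2(1+O(\epsilon))$. Both $\|\nu\|^2$ and $(\nu,W\nu)$ equal $\epsilon^2+O(\epsilon^3)$. The set $\mathcal B=\{i:|\nu_i|>0.1\}$ satisfies

$$N^{-1}\sum_{i\in\mathcal B}(1+\nu_i^2)\le e^{-c\alpha}.\tag{13}$$

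Since $2\sigma_t^2=|b|^2/p-(\nu,W\nu)+(\tilde s,W\tilde s)$, we obtain

$$\sigma_t^2=1-\epsilon^2-(\tilde s,\nu)+\tfrac12(\tilde s,E\tilde s)+O(\epsilon^3).\tag{14}$$

Let $\operatorname{saw}$ be the function of period $2$ equal to $x-1$ on $[0,2)$. It agrees with $x-\operatorname{sgn}x$ on $[-2,2)$. Lemma 6 in Appendix A provides vectors $v(t)\in[-\Theta^2,\Theta^2]^N$ for which

$$d(t)=v(t+1)-v(t)+\tilde s(t),\qquad w(t)=Wv(t)-s(t)-\operatorname{saw}(Wv(t))$$

satisfy

$$\overline{\|d\|^2}\le C\Theta^{-4},\qquad\overline{\|w\|^2}+\overline{\|v\,1_{|v|\ge3/2}\|^2}\le C\epsilon^2.\tag{15}$$

The entries of $w$ are even integers. Summing the definition of $d$ gives $\overline{(\tilde s,\nu)}=O(\epsilon^3)$. For (10) it remains to show that $\overline{(\tilde s,E\tilde s)}=2\epsilon^2+O(\epsilon^{11/5}\ell^2)$.

*The rotation.* Cut time into windows of length $\Theta$. The observables are bounded, so we may assume that $\Theta$ divides $t_{\max}$. Let $\hat\nu_i$ be $\nu_i$ rounded to the grid $\Theta^{-2}\mathbb Z$ if $i\notin\mathcal B$, and zero otherwise. Then $\|\nu-\hat\nu\|\le2\Theta^{-2}$.

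At the start of each window let $u$ be $v$ rounded to the same grid, and within the window put

$$u(t+1)=u(t)+\hat\nu-s(t).$$

By (15), $\overline{\|u-v\|^2}\le C\Theta^{-2}$. Modulo $2$, the vector $u$ rotates by $\hat\nu-\mathbf 1$ regardless of the decisions. Define

$$\psi=\operatorname{saw}(u),\qquad\zeta=E\psi,\qquad z=u-s-\psi\in2\mathbb Z^N .$$

Then $u(t+1)=\hat\nu+\psi(t)+z(t)$, and

$$s(t)=s^0(t)+z(t-1)-z(t),\qquad s^0(t)=\hat\nu+\psi(t-1)-\psi(t)=\operatorname{sgn}[\hat\nu+\psi(t-1)].\tag{16}$$

Put $\Delta(u,g)=\operatorname{saw}(u+g)-\operatorname{saw}(u)-g$. This vanishes unless $\operatorname{dist}(u,2\mathbb Z)\le|g|$, and is at most $|g|+2$ in size. Its average over a uniform $u$ is $-g$. The definitions give the exact identities

$$\begin{aligned}z(t)&=w(t)+\Delta\big(u(t),\,\zeta(t-1)+r(t)\big),\\ r(t)&=Ez(t-1)+E\hat\nu+W(v(t)-u(t)).\end{aligned}\tag{17}$$

Let $\rho=\epsilon^{20}$. Call $t$ *typical* if it is not among the first two times of its window and the following holds. For $j=0,1$, the empirical law over $i$ of

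$$\big(u_i(t-j)\bmod2,\ \zeta_i(t),\ \zeta_i(t-1),\ \zeta_i(t-2)\big)$$

is within bounded-Lipschitz distance $\rho$ of the law of $(\varphi,Z_0,Z_1,Z_2)$. Here $\varphi$ is uniform and independent of $Z$, and $Z$ is some centred vector with sub-Gaussian norm at most $C\epsilon$ and

$$\mathbb EZ_jZ_k=\epsilon^2\big(\psi(t-j),\psi(t-k)\big)+O(\epsilon^3).\tag{18}$$

By Lemma 7 in Appendix B, at most a fraction $\rho$ of the times are atypical. At a typical time, at most a fraction $\epsilon^9$ of the agents have one of the three fields $\zeta_i$ larger than $\epsilon\ell$ in size.

*The size of $z$.* If the $\Delta$ term in (17) is nonzero at $i$, then $\operatorname{dist}(u_i,2\mathbb Z)\le2\epsilon\ell$, or $|\zeta_i(t-1)|>\epsilon\ell$, or $|r_i|>\epsilon\ell$. At typical times, therefore,

$$\|z(t)\|^2\le C\epsilon\ell+C(\epsilon\ell)^{-2}\|r(t)\|^2+C\|w(t)\|^2 .$$

At atypical times we add a constant on the right, and at the start of a window we use $|z_i|\le|v_i|+3$. Inserting the expression for $r$ and using (15), we find

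$$\|z(t)\|^2\le C_1\epsilon\ell+\tfrac12\|z(t-1)\|^2+\mathcal E_t,\qquad\overline{\mathcal E_t}\le C\epsilon^2 .$$

Hence

$$\overline{(\|z\|^2-2C_1\epsilon\ell)_+}\le C\epsilon^2.\tag{19}$$

*The correlation function.* By (16) and (19), $s$ and $s^0$ differ on average at a fraction $O(\epsilon\ell)$ of the sites. The variable $s_i^0$ equals $+1$ on an arc of length $1+\hat\nu_i$ of the circle on which $u_i$ rotates. By the discrepancy bound (24) of Appendix B, its autocorrelation at lag $\tau$ is

$$1-2\operatorname{dist}\big(\tau(\hat\nu_i-1),2\mathbb Z\big),$$

up to an error whose average over $i$ is $O(\epsilon)$. Expanding this triangular wave in its Fourier series and averaging over $\mathcal M$ gives (11). For $\tau=1$ the same calculation gives

$$\overline{(s^0(t-1),s^0(t))}=-1+O(\epsilon).\tag{20}$$

*The volatility.* Put $\beta=\epsilon^{4/5}$. Call $t$ *good* if it is typical and if $\|z\|^2\le\beta$ and $\|u-v\|\le\epsilon^2$ at the times $t-2,t-1,t$. By (19), the remaining times form a fraction $O(\epsilon^{6/5})$. They contribute $O(\epsilon^{11/5})$ to $\overline{(\tilde s,E\tilde s)}$.

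At a good time write $\psi'=\psi(t-1)-\psi(t)$ and $\zeta'=E\psi'$. Up to $O(\Theta^{-2})$,

$$(\tilde s,E\tilde s)=(\psi',\zeta')+2(s-s^0,\zeta')+(s-s^0,E(s-s^0)).\tag{21}$$

The last term is $O(\epsilon\beta^{3/2}\ell^{1/2})=O(\epsilon^{11/5}\ell^{1/2})$ by (12). In the other two terms the first factor is bounded entrywise. By Cauchy–Schwarz we may therefore insert a continuous cutoff to fields of size at most $2\epsilon\ell$, at a cost $O(\epsilon^5)$.

Typicality can then be applied to the resulting bounded functions. Their jumps occur where $\varphi$ or $\varphi+Z_k$ is an even integer, and smoothing the jumps costs $O(\sqrt\rho)$ because $\varphi$ is uniform. Since $\operatorname{saw}$ has mean zero, $(\psi',\zeta')=O(\epsilon^5)$.

For the middle term, (12) shows that every set $S$ of at most $\beta N$ agents satisfies

$$\|r(t)1_S\|^2\le C\epsilon^2\beta^2\ell+C\epsilon^4\le C\epsilon^{18/5}\ell .$$

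Thus $|r_i(t)|>\epsilon^{6/5}$ for at most a fraction $C\epsilon^{6/5}\ell$ of the agents. By typicality, $u_i(t)+\zeta_i(t-1)$ is within $\epsilon^{6/5}$ of $2\mathbb Z$ for a fraction $O(\epsilon^{6/5})$. By (17),

$$z_i(t)=\Delta(u_i(t),\zeta_i(t-1))$$

outside a fraction $C\epsilon^{6/5}\ell+\|w(t)\|^2$ of the agents. The same argument applies at time $t-1$.

Substitute these expressions into $s-s^0=z(t-1)-z(t)$. After the cutoff, each exceptional agent changes its summand by $O(\epsilon\ell)$. The time-averaged error is therefore $O(\epsilon^{11/5}\ell^2)$. Typicality replaces each $\Delta(\varphi,Z_k)$ by its mean $-Z_k$, so by (18) the middle term of (21) becomes

$$2\,\mathbb E(Z_1-Z_2)(Z_1-Z_0)=-2\epsilon^2\big(s^0(t-1),s^0(t)\big)+O(\epsilon^3).$$

By (20), its time average is $2\epsilon^2+O(\epsilon^3)$. Together with (14) this proves (10). ∎

In [3] the square of the mean bid $\mathbf 1\cdot A_t/p$ is subtracted from $\sigma_t^2$. This does not affect (10). The mean bid is $\epsilon(G^T\mathbf 1,s)/\sqrt2+o(1)$, with $\|G^T\mathbf 1\|\to1$. By (16), (19) and the estimate (25) below, its mean square is $O(\epsilon^3\ell)$.

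## VIII. Discussion

For continuous strategies, the stationary motion of the batch game in its predictable phase is a rotation. The fickle agents carry one angle each, and the frequencies are fixed by their mean decisions $m_i$. The lattice behind this motion exists because there are at most $p$ fickle agents. The criterion for the transition found in [3], that the fickle fraction reaches $\alpha$, is the point at which this bound is attained.

At finite $N$ the autocorrelation of every agent returns arbitrarily close to one. This is compatible with the decay of the population average in mean field theory. Equation (11) shows how the decay arises at large $\alpha$: the agents rotate at different frequencies and dephase in a time of order $\sqrt\alpha$.

The rotation also explains (10). Agents with similar strategies spend slightly more time alternating in phase than out of phase, and this cancels the first-order benefit of learning. Keeping the next term in (20) suggests $\sigma^2\approx1-\sqrt{8/\pi}\,\alpha^{-3/2}$, but our error bound is too weak to prove this.

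Several questions remain open. We have not shown that the stationary state is unique, or that $l=1$; the latter is the analogue of the question left open in [9]. We have no bounds, uniform in $N$, on the transient in Theorem 1 or on $D$, and both may grow very quickly. Theorems 1 and 2 exclude exactly binary strategies, for which the couplings are rational. Finally, weakly biased states below $\alpha_c$ can have more than $p$ fickle agents. Their translations then generate no lattice, and a different method is needed.

## Appendix A: Removal of Large Valuations

**Lemma 6.** *Assume $\|E\|_{\rm op}\le C\epsilon$ and (13), with $\alpha$ and $t_0(\alpha)$ sufficiently large. Then for every $q(0)$ and every $t_{\max}\ge t_0(\alpha)(1+\|q(0)\|)$ there are vectors $v(t)\in[-\Theta^2,\Theta^2]^N$ satisfying (15).*

**Proof.** Put $L=\Theta^2$ and $x=q/\alpha$, so that $x(t+1)=x(t)-W\tilde s(t)$. Let $\operatorname{clip}$ truncate each entry to $[-L,L]$. Define $v$ as the fixed point of the contraction $v\mapsto\operatorname{clip}(x-Ev)$, and put $y=x-Ev$. Then $v=\operatorname{clip}y$, $\|y\|\le2\|x\|$, and

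$$y(t+1)=y(t)-\tilde s(t)-Ed(t).$$

Let $\beta_t$ be the fraction of agents with $|y_i(t)|\ge L$. If $|y_i|<L$ at both $t$ and $t+1$, then $d_i=-(Ed)_i$. In all cases $|d_i|\le2|\tilde s_i|+|(Ed)_i|$. Therefore

$$\|d(t)\|^2\le C(\beta_t+\beta_{t+1}+e^{-c\alpha}).\tag{22}$$

Let $\Psi$ be the even function that vanishes on $[-1.3,1.3]$ and has $\Psi'(y)=(\min(y,L)-1.3)^2$ for $y\ge1.3$. For $i\notin\mathcal B$ we claim

$$\Psi(y_i(t+1))-\Psi(y_i(t))+c\,v_i^2\,1_{|v_i|\ge3/2}\le C(Ev)_i^2+CL^2(Ed)_i^2,\tag{23}$$

where $v$ and $d$ are taken at time $t$. If $|(Ed)_i|>0.1$, this follows from $|\Psi'|\le L^2$. Otherwise $y_i$ moves in the direction $-s_i$ by an amount between $0.8$ and $1.2$, and there are three cases.

1. If $|y_i|\le0.1$, the left side of (23) is zero.
2. If $0.1<|y_i|\le|(Ev)_i|$, the left side is at most $Cy_i^2\le C(Ev)_i^2$.
3. If $|y_i|>\max(0.1,|(Ev)_i|)$, then $s_i=\operatorname{sgn}y_i$. So $\Psi$ does not increase, and it decreases by at least $0.1(|v_i|-1.4)^2$ when $|v_i|\ge3/2$.

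This proves (23).

Put $\Upsilon=\overline{\|v1_{|v|\ge3/2}\|^2}$. Then $\overline{\|v\|^2}\le\frac94+\Upsilon$ and $L^2\overline{\beta_t}\le\Upsilon$. Average (23) over agents and times, using (22) and bounding $v_i^2$ by $L^2$ on $\mathcal B$. This gives

$$c\Upsilon\le C\epsilon^2(1+\Upsilon)+CL^2e^{-c\alpha}+CL^2\frac{1+\|x(0)\|}{t_{\max}} .$$

Hence $\Upsilon\le C\epsilon^2$, and (22) gives the bound on $d$.

Finally, if $|v_i|<3/2$ and $|(Ev)_i|<1/2$, then $(Wv)_i=x_i\in(-2,2)$, so $w_i=0$. In all cases $|w_i|\le|v_i|+|(Ev)_i|+2$. Thus $w_i^2\le Cv_i^21_{|v_i|\ge3/2}+C(Ev)_i^2$, which gives the bound on $w$. ∎

## Appendix B: Independence of Phases and Fields

Let $\mathrm{Disc}_{ij}$ be the discrepancy, with respect to products of arcs, of the points $t(\hat\nu_i-1,\hat\nu_j-1)$, $0\le t<\Theta$, in $(\mathbb R/2\mathbb Z)^2$.

**Lemma 7.** *For large fixed $\alpha$, with probability tending to one,*

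$$N^{-2}\sum_{i,j}\mathrm{Disc}_{ij}\le\Theta^{-1/9},\tag{24}$$

*and, for every grid value of $u$ at the start of a window, at most $\rho\Theta$ times in that window are atypical.*

**Proof.** We use repeatedly that $\Theta$ exceeds every fixed power of $\alpha$ when $\alpha$ is large. The Erdős–Turán–Koksma inequality [15] gives

$$\mathrm{Disc}_{ij}\le C\Theta^{-1/8}+C\sum_{0<|k|_\infty\le\Theta^{1/8}}\Big|\frac1\Theta\sum_te^{\mathrm i\pi t[k_1(\hat\nu_i-1)+k_2(\hat\nu_j-1)]}\Big| .$$

Replacing $\hat\nu$ by $\nu$ changes the mean over $i,j$ of each summand by $O(\Theta^{-7/8})$. Under $\mathcal M\otimes\mathcal M$ the bracket has density at most $C/\epsilon$ modulo $2$. By Parseval's identity each summand then has mean at most $C(\epsilon\Theta)^{-1/2}$. This proves (24).

Now fix a deterministic grid vector $\hat\nu\in[-1,1]^N$ satisfying (24), and a deterministic initial grid value of $u$ modulo $2$. There are at most $(3\Theta^2)^{2N}$ such choices, and we will take a union bound over them.

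Let $\chi$ be a mean-zero function on the circle with total variation $\operatorname{Var}\chi$. By the Koksma–Hlawka inequality [15], the window average of $\chi(u_i)\chi(u_j)^*$ is at most $C(\operatorname{Var}\chi)^2\,\mathrm{Disc}_{ij}$ in size. Bounding the operator norm of this matrix by its Hilbert–Schmidt norm gives, for all $f\in\mathbb R^N$,

$$\frac1\Theta\sum_t\big|(f,\chi(u(t)))\big|^2\le C(\operatorname{Var}\chi)^2\,\Theta^{-1/18}\|f\|^2.\tag{25}$$

In particular the $N\times\Theta$ matrix $(\psi_i(t))$ has operator norm at most $C\sqrt{N\Theta}\,\Theta^{-1/36}$.

Split the agents into $M=\lceil\rho^{-6}\rceil$ fixed groups $I$ of nearly equal size. Let $G_i$ be the columns of $G$, and put $y_I(t)=\sum_{k\notin I}G_k\psi_k(t)$. For $i\in I$, the difference $\zeta_i(t)-G_i\cdot y_I(t)$ involves only the diagonal block $E_{II}$. By (12), these differences form a vector of norm at most $\rho^3$. We may therefore replace $\zeta_i(t)$ by $G_i\cdot y_I(t)$.

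Let $P_{I,t}$ be the law of $(g\cdot y_I(t-k))_{k=0,1,2}$, where $g$ is an independent copy of a column of $G$. Let $Z$ have the mixture law $\sum_I(|I|/N)P_{I,t}$. It has the required sub-Gaussian norm and the covariance (18), because $\|E\|_{\rm op}\le C\epsilon$.

The laws being compared have bounded second moments. By truncation, a finite net and smoothing, their bounded-Lipschitz distance is determined within $C\rho^3$ by a finite symmetric family of bounded test functions $f(\varphi,Z)$. The family depends only on $\alpha$. Its members vanish for $|Z|>2\rho^{-2}$, and their first two derivatives are bounded by a fixed power of $\alpha$. Adding $\alpha^C\sqrt{1+|Z|^2}$ makes such a function convex in $Z$. So each is a difference of two functions that are convex and $\alpha^C$-Lipschitz in $Z$.

Fix $I$, $j\in\{0,1\}$ and a sequence $(f_t)$ from the family. Condition on the columns outside $I$, which we may assume form a matrix of norm at most $2$. Consider

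$$Y=\frac1{\Theta|I|}\sum_t\sum_{i\in I}f_t\big(u_i(t-j),\,G_i\cdot y_I(t),\,G_i\cdot y_I(t-1),\,G_i\cdot y_I(t-2)\big),$$

where the first two times of the window are omitted. By the operator norm bound above, $Y$ is a difference of two convex functions of $(G_i)_{i\in I}$ with Lipschitz constants at most $\alpha^C\Theta^{-1/36}$.

A convex $1$-Lipschitz function of independent variables that are bounded by one, or standard normal, deviates from its mean by more than $\lambda$ with probability at most $Ce^{-c\lambda^2}$ [16]. The entries of $G$ have scale $p^{-1/2}$, so

$$\mathbb P\big(|Y-\mathbb EY|>\rho^3\big)\le C\exp(-N\Theta^{1/20}).$$

This allows the union bound over the grid choices. It also allows one over $I$, $j$ and the sequences $(f_t)$, whose number does not depend on $N$.

The conditional mean $\mathbb EY$ is the average of $\bar f_t(u_i(t-j))$, where $\bar f_t(\varphi)=\int f_t(\varphi,Z)\,dP_{I,t}$. Each $\bar f_t$ is within $\rho^3$ of a trigonometric polynomial of degree $\alpha^C$ with the same mean and bounded coefficients. By (25), applied to the indicator of $I$, the nonconstant terms contribute at most $\alpha^C\Theta^{-1/36}$.

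Summing over the groups and maximizing over $(f_t)$, we find that the window average of the bounded-Lipschitz distance is at most $C\rho^3$. Markov's inequality completes the proof. ∎

## References

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

[3] J. A. F. Heimel and A. C. C. Coolen, Phys. Rev. E **63**, 056121 (2001); cond-mat/0012045.

[4] A. C. C. Coolen, *The Mathematical Theory of Minority Games* (Oxford University Press, 2005).

[5] T. Galla and D. Sherrington, *Strategy correlations and timing of adaptation in Minority Games*, cond-mat/0503743.

[6] A. C. C. Coolen, *Generating functional analysis of Minority Games with real market histories*, cond-mat/0410335.

[7] N. T. Thao and C. S. Güntürk, *Ergodic dynamics in sigma-delta quantization: tiling invariant sets and spectral analysis of error*, math/0308223.

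[8] R. L. Adler, T. Nowicki, G. Świrszcz and C. Tresser, Ergodic Theory Dynam. Systems **30**, 957 (2010).

[9] D. Volk, *Attractors of piecewise translation maps*, arXiv:1708.03780. See also S. Truong, arXiv:1610.04700.

[10] K. Drach, L. Staresinic and S. van Strien, *Density of stable interval translation maps*, preprint (2024).

[11] M. Welling, *Herding dynamical weights to learn*, Proc. 26th International Conference on Machine Learning (2009).

[12] R. M. Gray, IEEE Trans. Commun. **35**, 481 (1987).

[13] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Information and Inference **3**, 224 (2014).

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing* (Birkhäuser, 2013).

[15] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences* (Wiley, 1974), Chapter 2.

[16] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
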